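\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\tow}{tow}

\begin{document}

\title{The Cost of Encoding a Manifold by a Deep Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autoencoder can reproduce an $m$-dimensional manifold in $\R^n$ from $m$ latent variables only if its encoder is injective on the manifold. Lei, Luo, Yau and Gu showed that every ReLU architecture fails to encode some manifold. Their example may have to be exponentially fine in the size of the network.

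In this work we ask how regular such a manifold can be. We show that all networks with $U$ neurons and $W$ parameters fail on one smooth disk in the unit ball whose reach is at least of order $\min\{U^3,UW,W^2\}^{-1/n}$. For curves and surfaces this is optimal up to a constant factor: encoding the disks of reach $\tau$ takes $\Theta(\tau^{-n/3})$ neurons, or $\Theta(\tau^{-n/2})$ parameters. In higher dimensions the answer is different. For $m=4$ the number of neurons exceeds a tower of exponentials of height $c\log(1/\tau)$, and for $m\ge5$ it eventually exceeds every computable function of $1/\tau$.
\end{abstract}

\section{Introduction}

A common explanation for the success of deep learning is that data lie near a manifold of low dimension, and that a network finds coordinates on it. Lei, Luo, Yau and Gu \cite{LLYG} made this precise. A ReLU deep neural network (DNN) \emph{encodes} an $m$-dimensional manifold $\Sigma\subset\R^n$ if, for some parameters, it maps $\Sigma$ homeomorphically onto a subset of $\R^m$. Their main theorem \cite[Theorem 4.14]{LLYG} gives, for every architecture, a manifold that it does not encode.

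That manifold is a Peano curve, or its product with a cube, with more turns than the network has linear pieces. A network with $U$ neurons can have $2^{cU}$ pieces, so the turns may be exponentially small. We measure the size of geometric features by the \emph{reach} $\tau$, and we ask for the true relation between $\tau$ and the size of the network. All our hard examples are smooth disks in the unit ball. Each is encoded by some network, so the obstruction is one of size alone.

\paragraph*{Curves and Surfaces}
For networks with at most $U$ neurons and $W$ parameters, of any depth, the critical reach for $m\le2$ is of order
\[
 \min\{U^3,\,UW,\,W^2\}^{-1/n}.
\]
Below it, one disk defeats all such networks; this half holds for every $m<n$. Above it, one architecture encodes all disks, and even all compact connected manifolds that embed in $\R^m$. For surfaces in $\R^3$, the setting of the surface experiments in \cite{LLYG}, the optimal number of neurons is $\Theta(1/\tau)$.

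\paragraph*{Higher Dimensions}
A disk of reach $\tau$ is covered by $O(\tau^{-n})$ linear charts, so one might expect a polynomial bound in every dimension. We show that there is none. In dimension four no tower of exponentials of fixed height is enough, and from dimension five on no computable function is enough.

\subsection{Contributions}
This work replaces the exponentially fine example of \cite{LLYG} by a polynomially fine one in all dimensions (Theorem~\ref{thm:lower}). It proves a matching construction for $m\le2$, with exact injectivity and no logarithmic loss (Theorem~\ref{thm:upper}). It then gives a non-elementary lower bound for $m=4$ (Theorem~\ref{thm:four}) and a non-computable one for $m\ge5$ (Theorem~\ref{thm:five}). For $m=3$ we obtain only the polynomial lower bound.

\subsection{Organization}
Section~\ref{sec:previous} reviews related results. Section~\ref{sec:structure} fixes notation and gives a short description of a curve or surface together with its latent coordinates. Section~\ref{sec:capability} proves the matching bounds. Section~\ref{sec:high} treats dimensions four and higher.

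\section{Previous Works}
\label{sec:previous}

We mention the closest results and the sources of our methods.

\paragraph*{Linear Pieces}
The number of linear pieces of a ReLU DNN is estimated in \cite{Montufar,Serra}. The criterion of \cite[Theorem 4.12]{LLYG} compares it with the number of linear charts needed to cover the manifold. A network with $O(\log(1/\tau))$ neurons can already have $\tau^{-n}$ pieces. So this criterion cannot show that more than logarithmically many neurons are necessary, however well the pieces are counted.

\paragraph*{Autoencoders on Manifolds}
Basri and Jacobs \cite{BJ} flatten a class of piecewise linear manifolds, the monotonic chains, with almost optimally few parameters. Schonsheck, Chen and Lai \cite{SCL} approximate general manifolds using several charts. Topological obstructions to a single chart are studied in \cite{Batson,SCL,KS}; they do not apply to disks. Kiani, Wang and Weber \cite{KWW} use space-filling curves of controlled reach to prove hardness of learning. We know of no earlier matching bounds for injective encoding in terms of reach.

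\paragraph*{Capacity of Networks}
We count sign patterns of polynomials in the parameters, as Goldberg and Jerrum \cite{GJ} and Bartlett et al.\ \cite{BHLM} do for the VC dimension. We store data by the bit extraction method of \cite{BMM,BHLM}, which Yarotsky \cite{Yarotsky} used to obtain optimal approximation rates. These results do not settle the encoding problem. An encoder has no prescribed values to fit, and a uniform approximation of an injective map need not be injective.

\paragraph*{Triangulations and Drawings}
Flattening a manifold one chart at a time goes back to Whitehead \cite{Whitehead}. Our latent coordinates come from Schnyder's drawings of planar graphs \cite{Schnyder}. Cutting into small blocks and storing long labels only on their boundaries is a standard idea in succinct data structures; see \cite{CDS}.

\paragraph*{Algorithmic Topology}
Novikov proved that spheres of dimension at least five cannot be recognized by an algorithm \cite{VKF,FHK}. Nabutovsky \cite{Nab} deduced non-computable bounds for isotopies of thick hyperspheres, and Matou\v{s}ek, Tancer and Wagner \cite{MTW} deduced that embeddability of complexes is undecidable. Bridson \cite{Bridson} and Lishak \cite{Lishak} found balanced presentations of the trivial group with non-elementary complexity. Presentations of this kind give tower-type bounds in four-dimensional geometry \cite{LN,AB}. Section~\ref{sec:high} follows this line of work. Its additional step is a bound on filling area in terms of the size of an encoder with arbitrary real weights.

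\section{Manifold Structure}
\label{sec:structure}

\subsection{Concepts and Notations}

Fix $1\le m<n$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. Logarithms have base $2$, smooth means $C^\infty$, and PL means continuous and piecewise linear. Manifolds may have boundary. The ball $B(z,r)$ is open, and $\sigma(t)=\max\{t,0\}$ acts on each coordinate.

\begin{definition}[ReLU DNN]
A network with widths $w_0=n,w_1,\dots,w_L,w_{L+1}=m$ represents the maps
\[
 \varphi_\theta=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,
\]
where $A_i:\R^{w_{i-1}}\to\R^{w_i}$ is affine. Its \emph{size} is the number of neurons $w_1+\dots+w_L$, and $\theta$ consists of $\sum_iw_i(w_{i-1}+1)$ real \emph{parameters}. A \emph{$(U,W)$-network} has size at most $U$ and at most $W$ parameters. For positive integers $U,W$ put
\[
 \kappa(U,W)=\min\{U^3,UW,W^2\}=\min\{U,W\}\cdot\min\{U^2,W\}.
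\]
The network \emph{encodes} a compact set $\Sigma$ if some $\varphi_\theta$ is injective on $\Sigma$.
\end{definition}

\begin{definition}[Reach]
A compact set $\Sigma$ has \emph{reach} at least $\tau$ if every point at distance less than $\tau$ from $\Sigma$ has a unique nearest point in $\Sigma$. A \emph{$\tau$-disk} is a smooth submanifold of $\R^n$ that lies in the closed unit ball, is diffeomorphic to the closed $m$-ball, and has reach at least $\tau$.
\end{definition}

By Federer \cite[Theorems 4.8 and 4.18]{Federer}, the reach is at least $\tau$ if and only if
\begin{equation}\label{eq:reach}
 \dist\big(y-x,\Tan(\Sigma,x)\big)\le \frac{|y-x|^2}{2\tau}\qquad(x,y\in\Sigma),
\end{equation}
where $\Tan$ is the tangent cone. In that case the nearest point projection is $2$-Lipschitz within distance $\tau/2$ of $\Sigma$. We also use that every PL map on $\R^n$ with finitely many pieces is represented by a network \cite{Arora}.

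\begin{lemma}
Every $\tau$-disk is encoded by some network.
\end{lemma}
\begin{proof}
Extend a diffeomorphism from $\Sigma$ to the $m$-ball to a smooth, compactly supported map $F:\R^n\to\R^m$. By compactness, $|F(x)-F(y)|\ge a|x-y|$ on $\Sigma$ for some $a>0$. The PL interpolant of $F$ on a fine enough regular grid of simplices differs from $F$ by an $(a/2)$-Lipschitz map, so it is injective on $\Sigma$.
\end{proof}

\subsection{Polyhedral Model}

We first press the manifold injectively into a polyhedron, using only finitely many local shapes. For a vertex $v$ of a triangulation, $\lambda_v$ is the function that is affine on simplices, equals $1$ at $v$, and vanishes at the other vertices.

\begin{lemma}[Polyhedral Model]\label{lem:model}
Let $m\le2$. There are a constant $C_0$, a $\Z^n$-periodic triangulation $\mathcal T$ of $\R^n$ refining the unit cubes, and a finite set $\mathcal G$ of compactly supported PL functions $\R^n\to[0,1]$ with the following property. Let $\Sigma\subset\R^n$ be a compact connected smooth $m$-manifold of reach at least $C_0$ that is homeomorphic to a subset of $\R^m$. Then there are a subcomplex $T$ of $\mathcal T$ within distance $C$ of $\Sigma$, and a PL map $\pi:\R^n\to\R^n$, such that:
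\begin{enumerate}
\item $T$ is an arc if $m=1$, and a sphere with at least one hole if $m=2$;
\item $\pi$ maps $\Sigma$ injectively into $T$;
\item for each vertex $v$ of $T$ there is $g_v\in\mathcal G$ with $\lambda_v(\pi(x))=g_v(x-\lfloor v\rfloor)$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work with the lattice $\varepsilon\Z^n$ and reach at least $1/\varepsilon$, and dilate by $1/\varepsilon$ at the end. The number $\varepsilon$ is small in terms of $n$. The constants $C$ in this proof do not depend on it.

\emph{Charts.} Round the points of a maximal $1$-separated subset of $\Sigma$ to the lattice, and call the results \emph{centers}. They are $1/2$-separated, and each point of $\Sigma$ is within distance $2$ of a center. Color them with $q=q(n)$ colors, so that centers of equal color are more than $100$ apart. At each center $z$ choose orthonormal coordinates $(u_z,y_z)\in\R^m\times\R^{n-m}$ with origin $z$. We take the frame from a fixed finite set, with the $u_z$-plane within angle $\varepsilon$ of the tangent plane at the point that was rounded to $z$. Label each lattice point by whether it is a center and, if so, by its color and frame. The set of possible labels is finite.

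Call a set $E$ \emph{$\delta$-flat} if, for each center $z$ and all $x,x'\in E\cap B(z,20)$,
\[
 |y_z(x)|\le\delta,\qquad |y_z(x)-y_z(x')|\le\delta\,|u_z(x)-u_z(x')|.
\]
By \eqref{eq:reach}, the second fundamental form of $\Sigma$ is at most $C\varepsilon$. Two points of $\Sigma$ at distance at most $200$ are joined in $\Sigma$ by the projection of a segment, which has length at most $400$. So their tangent planes differ by at most $C\varepsilon$. With \eqref{eq:reach}, this shows that $\Sigma$ is $C\varepsilon$-flat, and that for centers with $|z-z'|\le100$,
\begin{equation}\label{eq:change}
 y_{z'}=Ay_z+A'u_z+e,\qquad \|A\|\le1,\quad \|A'\|+|e|\le C\varepsilon .
\end{equation}

\emph{Flattening.} Start with $\Sigma_0=\Sigma$ and $P_0=\emptyset$. Suppose that $P_{j-1}$ is a compact polyhedron and that $E=\Sigma_{j-1}\cup P_{j-1}$ is $\delta$-flat, where $\delta/\varepsilon$ depends only on $n$ and $j$. In the coordinates of a center $z$ of color $j$, let
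\[
 Q=[-10,10]^m\times[-\tfrac1n,\tfrac1n]^{n-m}\subset B(z,15).
\]
Let $\beta$ be a fixed PL function with values in $[0,1]$ that vanishes outside $Q$ and equals $1$ on $[-9,9]^m\times[-\frac1{2n},\frac1{2n}]^{n-m}$.

The set $P_{j-1}\cap Q$ is the graph of a PL map $p$ over a polyhedron. Extend each coordinate $p_i$ to $\R^m$ by McShane's formula $\min_{u'}(p_i(u')+\delta\|u-u'\|_1)$, truncated to $[-\delta,\delta]$. If the set is empty, take $p=0$. The extension is PL and $C\delta$-Lipschitz. Let $\Gamma_z$ be its graph over $[-9,9]^m$, and define
\[
 \Theta_z(u,y)=\big(u,\;y-[\,y-p(u)\,]_{2\delta\beta(u,y)}\big),
\]
where $[\,\cdot\,]_h$ truncates each coordinate to $[-h,h]$. This PL map moves points by at most $C\delta$, and it fixes $P_{j-1}$ and the complement of $Q$ pointwise. Let $\Theta_j$ be the composition of the maps $\Theta_z$ over the centers of color $j$. Put $\Sigma_j=\Theta_j(\Sigma_{j-1})$, and let $P_j$ be the union of $P_{j-1}$ and these graphs $\Gamma_z$.

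The map $\Theta_j$ is injective on $E$. Indeed, two distinct points with the same image would lie in one ball $B(z,16)$ and have the same coordinate $u_z$, contrary to flatness.

We check that $E'=\Sigma_j\cup P_j$ is $C\delta$-flat. By the same extension formula, $E\cap B(z,20)$ lies in the graph of a $C\delta$-Lipschitz map $\psi:\R^m\to[-\delta,\delta]^{n-m}$. The map $\Theta_z$ takes this graph to the graph of
\[
 \psi'(u)=\psi(u)-[\,\psi(u)-p(u)\,]_{2\delta\beta(u,\psi(u))}.
\]
This function is bounded by $C\delta$, is $C\delta$-Lipschitz, and equals $p$ on $[-9,9]^m$. Hence its graph contains $E'\cap B(z,19)$. Each point of $E'\setminus E$ lies in some such ball $B(z,16)$, so \eqref{eq:change} gives the first flatness inequality in every chart. The first inequality implies the second for pairs at distance at least $1$. A closer pair lies either in $E$ or on one graph $\psi'$, and in the latter case \eqref{eq:change} applies again. This completes the induction.

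Put $P=P_q$ and $\pi=\Theta_q\circ\cdots\circ\Theta_1$. Since $q$ does not depend on $\varepsilon$, the set $P$ is $C\varepsilon$-flat and $\pi$ moves points by at most $C\varepsilon$. The map $\pi$ is injective on $\Sigma$. A point of $\Sigma$ within distance $2$ of $z$ is sent into $\Gamma_z$ when the color of $z$ is treated, and it stays fixed afterwards. Thus $\pi(\Sigma)\subset P$.

\emph{Finiteness.} By induction on $j$, the restrictions of $P_j$ and $\Theta_j$ to a lattice cube are determined, up to translation, by the labels within a bounded distance of the cube. So only finitely many such restrictions occur, over all cubes and all $\Sigma$. Choose a periodic triangulation refining the cubes in which all possible intersections of $P$ with a cube are subcomplexes. Let $\mathcal T$ be its second barycentric subdivision. The function $\lambda_v\circ\pi$ is supported near $v$ and is determined by $v$ and the nearby labels. This gives the finite set $\mathcal G$ and assertion 3.

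\emph{Topology.} By flatness, $P\cap B(z,8)=\Gamma_z\cap B(z,8)$. So $M=P\cap\bigcup_zB(z,8)$ is a PL $m$-manifold without boundary. Take the closed simplices of $P$, before subdivision, that meet $\pi(\Sigma)$, and let $T$ be the second derived neighborhood of their union in $P$. It is a compact connected $m$-manifold \cite[Chapter 3]{RS}. It lies in $M$, within $C\varepsilon$ of $\Sigma$, and it contains $\pi(\Sigma)$.

Let $\nu$ be the nearest point projection to $\Sigma$. The map $\pi\circ\nu:T\to\pi(\Sigma)$ moves points by at most $C\varepsilon$, and it is homotopic in $M$ to the inclusion. To build the homotopy, treat the cells of $T\times[0,1]$ in order of dimension. Fill each one inside a graph $\Gamma_z$, over the convex hull of the $u_z$-coordinates of its boundary values. All diameters stay below $C\varepsilon$.

If $T$ had no boundary, it would be a component of $M$ and would be nonzero in $H_m(M;\Z/2)$. This is impossible, since $H_m(\Sigma;\Z/2)=0$. For $m=1$ it follows that $T$ is an arc. For $m=2$, every loop in $T$ is homotopic in $M$ to a loop in $\pi(\operatorname{int}\Sigma)$. By invariance of domain, this set is open in $M$ and homeomorphic to an open subset of the plane. So all mod $2$ intersection numbers of loops in $T$ vanish, including self-intersection numbers. Hence $T$ has no handle and no cross-cap.
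\end{proof}

\subsection{Latent Coordinates}

Suppose $T\subset[0,k)^n$, where $k\ge4$ is an integer. Listing a latent position for every vertex could take order $k^n\log k$ bits. The next lemma removes the logarithm. Put $b=\lceil\log k\rceil$, and call the cubes $b(i+[0,1)^n)$, $i\in\Z^n$, that meet $[0,k)^n$ \emph{blocks}. A vertex in a block is specified by its position relative to the block.

\begin{lemma}[Block Records]\label{lem:records}
There is an algorithm with running time at most $b^C$ and with the following property. For every subcomplex $T\subset[0,k)^n$ of $\mathcal T$ satisfying assertion 1 of Lemma~\ref{lem:model}, there are an injective map $f:T\to\R^m$, affine on simplices, and a record of $Cb^n$ bits for each block. From the record of a block, the algorithm lists the vertices $v$ of $T$ in that block and their values $f(v)$, whose coordinates are nonnegative dyadic rationals.
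\end{lemma}
\begin{proof}
Call a vertex of $T$ \emph{pinned} if it has a neighbor in $T$ in another block. We will pin at most two more vertices of $T$. A block has at most $Cb^{n-1}$ pinned vertices. So its record can list the simplices of $T$ with a vertex in the block, with $C$ further bits for each of them and $Cb$ further bits for each pinned vertex.

If $m=1$, let $f(v)$ be the rank of $v$ along the arc. Pin the first vertex. Record the directions of the edges and the ranks of the pinned vertices. The other ranks are found by walking back to a pinned vertex.

Let $m=2$. Attach a cone to each boundary cycle of $T$. This gives an abstract triangulated sphere with $V\le Ck^n$ vertices. Choose a triangle of one cone as the outer face, and let $\Delta\supset T$ be the disk formed by the other faces. Schnyder's theorem \cite{Schnyder} gives a straight-line embedding $f^0$ of $\Delta$ onto the triangle
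\[
 \{y\in\R_{\ge0}^3:\ y_1+y_2+y_3=2V-5\},
\]
with all vertices at integer points. Moreover, for each edge and each vertex not on it, some coordinate is strictly larger at that vertex than at both ends of the edge. Hence the vertices of each face of $\Delta$ can be ordered as $v_1,v_2,v_3$ so that $f=f^0$ satisfies
\begin{equation}\label{eq:schnyder}
 f_i(v_i)>f_i(v_j)\qquad(i\ne j).
\end{equation}

We claim that \emph{every} solution $f$ of \eqref{eq:schnyder} with values in the same plane, and equal to $f^0$ at the three outer vertices, embeds $\Delta$. By \eqref{eq:schnyder}, each of the points $f(v_1),f(v_2),f(v_3)$ is the unique maximizer of a linear function among the three, so they are not collinear. The solutions form a convex set, so each face has the same orientation under $f$ as under $f^0$. By counting degrees, a generic point of the plane has one preimage if it is inside the outer triangle, and none otherwise. Consistent orientation also makes $f$ open on the interior of $\Delta$. So interior points go to interior points, and no two of them have the same image. This proves the claim.

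Pin the two outer vertices that belong to $T$. Pin the apex of a cone if its cycle contains a pinned vertex. The cycle of an unpinned apex lies in one block, and we assign the apex to that block. Set $f=f^0$ at the pinned vertices, and regard the other positions as unknowns. If a face has an unpinned vertex, then all its vertices in $T$ and all its unpinned vertices belong to one block. Thus \eqref{eq:schnyder} splits into independent feasible systems, one for each block.

Record the number $V$, the pinned vertices, and the orderings of the faces; a face of a cone is indexed by its edge in $\partial T$. At each pinned vertex of $T$ record its position and, if it is on $\partial T$, the position of its apex. This determines the system of the block. In particular, the apex over a boundary edge is identified by following the cycle, which either closes up or meets a pinned vertex before it leaves the block.

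The system has at most $b^C$ bits. Maximize the common slack in its inequalities, capped at $1$, by polynomial-time linear programming \cite{Schrijver}. The optimum is positive and hence at least $2^{-b^C}$. So we can round the first two coordinates of each unknown to dyadic numbers with $b^C$ digits, adjust the third, and keep \eqref{eq:schnyder}. The solutions from all blocks together embed $\Delta$ in the outer triangle. Output their first two coordinates.
\end{proof}

\section{Learning Capability}
\label{sec:capability}

\subsection{Main Ideas}

Two questions have to be answered. How much information must an encoder hold, and how much can a network hold?

For $m\le2$, Section~\ref{sec:structure} describes an encoder $f\circ\pi$ by $O(\tau^{-n})$ bits, of which only a few records are needed at any point. A $(U,W)$-network can store and retrieve order $\kappa(U,W)$ bits. This gives the construction.

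Conversely, a disk of reach $\tau$ can pass through order $\tau^{-n}$ fixed patches, each with either orientation. Every encoder reveals these orientations through the sign of its Jacobian. Counting sign patterns then gives the lower bound.

\subsection{Storage in a ReLU DNN}

Networks used as components may have any number of inputs and outputs. A real value is carried through a layer by two neurons, since $t=\sigma(t)-\sigma(-t)$.

\begin{lemma}\label{lem:lookup}
Let $a^2t$ records of $\ell$ bits be indexed by triples $(i,j,s)$ with $1\le i,j\le a$ and $1\le s\le t$. Some network maps each triple to the bits of its record. It has two layers of width $O(a)$, then $O(t\ell)$ layers of bounded width, then $O(\ell)$ layers of width $O(\ell)$. The architecture depends only on $a,t,\ell$.
\end{lemma}
\begin{proof}
Let $\mu_{ij}\in[0,1)$ have as its $t\ell$ binary digits the records $(i,j,1),\dots,(i,j,t)$. On the integers, $h_p(i)=\sigma(i-p+1)-2\sigma(i-p)+\sigma(i-p-1)$ is the indicator of $i=p$. The first two layers compute
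\[
 \mu_{ij}=\sum_{q=1}^a\sigma\Big(\sum_{p=1}^a\mu_{pq}h_p(i)+h_q(j)-1\Big).
\]
The leading digit of such a number $\mu$ is $e=\sigma(2^{t\ell}(\mu-\frac12)+1)-\sigma(2^{t\ell}(\mu-\frac12))$. Replace $\mu$ by $2\mu-e$ and repeat. While reading the $r$-th record, accumulate its integer value $Y<2^\ell$, and then add $\sigma(Y-2^\ell|s-r|)$ to a running sum. The final sum is the value of record $s$. Unpack its $\ell$ digits in the same way.
\end{proof}

\subsection{Learnable Condition}

\begin{theorem}[Encoding Curves and Surfaces]\label{thm:upper}
Let $m\le2$ and $U,W\ge C$. There is a $(U,W)$-network that encodes every compact connected smooth $m$-manifold in the unit ball of $\R^n$ that is homeomorphic to a subset of $\R^m$ and has reach at least $C\kappa(U,W)^{-1/n}$.
\end{theorem}
\begin{proof}
Let $1\le a\le d$ be integers and $\tau=(a^2d)^{-1/n}$. We construct one architecture, of size at most $Cd$ and with at most $C(a^2+d)$ parameters, that handles reach $\tau$. The theorem follows by taking $a=\lfloor c\min\{U,\sqrt W\}\rfloor$ and $d=\lfloor c\min\{U,W\}\rfloor$ with $c$ small.

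Fix an integer $R$ such that all $g\in\mathcal G$ are supported in $[-R/8,R/8]^n$. Dilate the manifold by $C_0/\tau$, translate it, and apply Lemma~\ref{lem:model}. We may assume that $\Sigma$ and $T$ lie in $[2R,k-2R]^n$, where $k=\lceil C/\tau\rceil$. Then $b\le C\log(2d)$, so every fixed power of $b$ is $O(d)$.

Take $f$ from Lemma~\ref{lem:records}. The map $f\circ\pi$ is injective on $\Sigma$, where it equals
\begin{equation}\label{eq:sum}
 \sum_{v\in T}f(v)\lambda_v(\pi(x))=\sum_{z\in\Z^n}\sum_{g\in\mathcal G}c_{z,g}\,g(x-z),
 \qquad c_{z,g}=\sum_{\lfloor v\rfloor=z,\ g_v=g}f(v).
\end{equation}
Append the names of the functions $g_v$ to the records, which then have length $\ell=Cb^n$. The binary digits of $c_{z,g}$ can be computed in time $b^C$ from $z$ and the record of its block. There are at most $(2k/b)^n$ blocks. So we can arrange the records as in Lemma~\ref{lem:lookup}, with
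\[
 t\ell\le Ck^n/a^2+\ell\le Cd .
\]

We compute the part of \eqref{eq:sum} with $z\in\zeta+R\Z^n$ separately for each $\zeta\in\{0,\dots,R-1\}^n$. Let $D(x)$ be the distance from $(x-\zeta)/R$ to $\Z^n$ in the maximum norm. On $\Sigma$ it is computed exactly with $O(b)$ neurons. Indeed, the tent map $\Lambda(s)=2\min\{s,1-s\}$ satisfies $\dist(s,\Z)=\frac12\Lambda^{\circ(b+1)}(2^{-b}s)$ on $[0,2^b]$. Put $\chi=\sigma(2-8D)$.

Suppose first that $D(x)\le1/4$, and let $z$ be the point of $\zeta+R\Z^n$ nearest to $x$. Each coordinate $s$ of $(x-\zeta)/R$ is within $1/4$ of an integer, whose digits can be computed exactly from the top down. For digit $l$, apply the ramp that is $0$ below $2^l-\frac34$ and $1$ above $2^l-\frac14$, and subtract $2^l$ times the result from $s$. This yields $z$.

A computation of length $b^C$ is performed by a Boolean circuit of size $b^C$, and hence by a ReLU network of size $b^C$. So the network can compute the index of the block of $z$, retrieve its record by Lemma~\ref{lem:lookup}, and find the digits $e_{g,l}$ of each coordinate $\sum_l2^le_{g,l}$ of $c_{z,g}$. Only $x$ is carried through the retrieval, and $z$ is computed again afterwards. For that coordinate, output
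\begin{equation}\label{eq:output}
 \sum_{g\in\mathcal G}\sum_l2^l\,\sigma\big(\min\{e_{g,l},\ \chi(x),\ g(x-z)\}\big).
\end{equation}
Each $g$ is computed by a fixed network.

This output is correct at every $x\in\Sigma$. If $D\le1/8$, then $\chi\ge1$ and the minimum equals $e_{g,l}\,g(x-z)$; no other point of $\zeta+R\Z^n$ contributes to \eqref{eq:sum}. If $D>1/8$, the required value is zero. For $1/8<D\le1/4$ the point $z$ is still correct and $g(x-z)=0$. For $D>1/4$ we have $\chi=0$, so \eqref{eq:output} vanishes whatever the other neurons compute.

Outside the retrieval we used $b^C=O(d)$ neurons and parameters. We join the stages before the retrieval to it by a layer of bounded width. The retrieval has $O(a+t\ell+\ell^2)=O(d)$ neurons and $O(a^2+t\ell+\ell^3)=O(a^2+d)$ parameters. Running the $R^n$ copies in parallel changes these bounds by a constant factor. The architecture does not depend on $\Sigma$.
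\end{proof}

\subsection{Learning Difficulty}

From now on $m<n$ is arbitrary.

\begin{lemma}\label{lem:family}
For each $K\ge1$ there are oriented $cK^{-1/n}$-disks $\Sigma_s$, $s\in\{\pm1\}^K$, and oriented $m$-dimensional patches $D_1,\dots,D_K$, open in the interior of every $\Sigma_s$, such that the orientation of $\Sigma_s$ on $D_i$ is $s_i$ times that of $D_i$.
\end{lemma}
\begin{proof}
Let $\gamma_+$ be the segment from $(0,0)$ to $(1,0)$. Let $\gamma_-$ be a smooth simple S-shaped arc that agrees with $\gamma_+$ near its ends, otherwise lies in $(0,1)\times(-1,1)$, and runs through $[0.4,0.6]\times\{0\}$ from right to left. Concatenate translates of $\gamma_+,\gamma_{s_1},\dots,\gamma_{s_K},\gamma_+$ to get an arc $\gamma_s$ from $(0,0)$ to $(K+2,0)$.

Let $\Omega\subset[0,K+2]\times\R^{m-1}$ be the product of $[1,K+1]$ and the closed unit $(m-1)$-ball, completed to a smooth convex body by two fixed caps. Then
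\[
 \Sigma_s^0=\{(x_1,x_2,y,0)\in\R^n:\ (x_1,x_2)\in\gamma_s,\ (x_1,y)\in\Omega\}
\]
is a smooth disk in the box $[0,K+2]\times[-1,1]^{n-1}$. The middle segments give patches with the required orientations. These disks have reach at least $c$. Indeed, for $|x-y|\le1$ only finitely many smooth shapes occur in \eqref{eq:reach}, and for $|x-y|\ge1$ the left side is at most $|x-y|^2$.

It remains to fold the box. Take a simple lattice path through all points of a cubical grid of side $O(K^{1/n})$. Round its corners by a fixed smooth model, and dilate by a large constant. This gives a unit speed curve $\alpha$ of length at least $K+2$ and reach at least $4n$, with bounded second and third derivatives, in a ball of radius $CK^{1/n}$. Let $e_2,\dots,e_n$ be a parallel orthonormal frame of its normal bundle, and put
\[
 \Phi(x)=\alpha(x_1)+\sum_{i\ge2}x_ie_i(x_1).
\]
On the box, $\Phi$ has bounded first and second derivatives. Nearest point projection to $\alpha$ shows that $|\Phi(x)-\Phi(y)|\ge c\min\{1,|x-y|\}$. For $x,y\in\Sigma^0_s$ with $|x-y|\le1$, Taylor's formula places $\Phi(y)-\Phi(x)$ within $C|x-y|^2$ of $D\Phi(x)\Tan(\Sigma_s^0,x)$. The images of other pairs are at least $c$ apart. So $\Phi(\Sigma_s^0)$ has reach at least $c$ by \eqref{eq:reach}. Scale all these disks into the unit ball by the same similarity.
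\end{proof}

\begin{theorem}[Non-encodable Disks]\label{thm:lower}
Let $1\le m<n$ and $U,W\ge1$. There is a $\tau$-disk with $\tau=c\,\kappa(U,W)^{-1/n}$ that no $(U,W)$-network encodes.
\end{theorem}
\begin{proof}
A network has fewer neurons than parameters, and one of size at most $U$ has at most $CU^2$ parameters. So we may decrease $U$ and $W$, without losing any network, until $UW$ is at most $C$ times the original $\kappa$. Suppose $K\ge W$, and suppose each $\Sigma_s$ of Lemma~\ref{lem:family} has an encoder $\varphi_s$ given by a $(U,W)$-network. It suffices to show that $K\le CUW$.

On an open dense subset of $D_i$, the set of active neurons of $\varphi_s$ is locally constant. There $\varphi_s$ agrees locally on $D_i$ with the affine map obtained by freezing this set. Since $\varphi_s$ is injective on $D_i$, the rank theorem shows that its Jacobian along $D_i$ is nonzero on an open dense subset. Choose a point $a_i\in D_i$ with these properties for all $s$, and a positive tangent frame at $a_i$. An injective continuous map from a connected oriented $m$-manifold to $\R^m$ has constant local degree in the interior. So the signs of the Jacobians of $\varphi_s$ at $a_1,\dots,a_K$ form the vector $s$ or $-s$.

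Fix an architecture; there are at most $2^U$. For each $i$ and each candidate set of active neurons, the inputs of the neurons at $a_i$ and the Jacobian at $a_i$ are polynomials in $\theta$ of degree at most $D=m(U+1)$. There are at most $P=K2^U(U+1)$ such polynomials. Their signs determine the true active sets, layer by layer, and then the signs of the Jacobians.

By \cite{Warren,PR}, $P\ge W$ real polynomials of degree at most $D$ in $W$ variables take at most $(CDP/W)^W$ sign vectors in $\{-,0,+\}^P$. Hence
\[
 2^{K-1}\le 2^U\big(C(U+1)^22^UK/W\big)^W .
\]
Taking logarithms gives $K/W\le CU+\log(K/W)$, and so $K\le CUW$.
\end{proof}

\begin{corollary}
Let $m\in\{1,2\}$ and $n>m$. As $\tau\to0$, the least size of a network that encodes all $\tau$-disks is $\Theta(\tau^{-n/3})$, and the least number of parameters is $\Theta(\tau^{-n/2})$. The orders are the same if the architecture may depend on the disk.
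\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, first with $W=CU^2$ and then with $U=W$.
\end{proof}

\section{Higher Dimensional Manifolds}
\label{sec:high}

Let $m\ge4$. We work in $\R^{m+1}$, since the inclusion $\R^{m+1}\subset\R^n$ changes neither the reach nor the size needed to encode a set. The idea is that an encoder lets us contract any loop along straight lines in the latent space. A disk whose loops are hard to contract therefore needs a large encoder. We use standard facts on semialgebraic sets from \cite{BPR}, including Tarski's decision procedure.

\subsection{From Complexes to Manifolds}

Let $X\subset\R^{m+1}$ be a finite connected simplicial complex of dimension at most $m-2$, with rational vertices. Its \emph{height} $H$ is the least integer $H\ge2$ that bounds the number of simplices and the absolute values of all numerators and denominators of the coordinates. Fix a vertex $v_0$. Let $O\subset X$ be the set where the barycentric coordinate of $v_0$ is at least $2/3$; it is a compact cone. The next lemma is a quantitative form of Hirsch's smoothing of regular neighborhoods \cite{Hirsch}.

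\begin{lemma}\label{lem:thicken}
From $(X,v_0)$ one can compute semialgebraic descriptions of a closed connected smooth hypersurface $S\subset\R^{m+1}$, and of the complement $\Sigma_X$ of the interior of a smooth closed ball in $S$, such that:
\begin{enumerate}
\item $\Sigma_X$ lies in $B(0,H^C)$ and has reach at least $H^{-C}$;
\item $S$ bounds a compact smooth manifold homotopy equivalent to $X$, and $\pi_1(S)\cong\pi_1(X)$;
\item the boundary of a regular neighborhood of $X$ is a smooth triangulation of $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut $Q=[-2H,2H]^{m+1}$ by $O(H)$ hyperplanes with integer coefficients at most $H^C$, so that each simplex of $X$ is a union of cells. Take a derived subdivision, using in each cell the centroid of a maximal affinely independent set of its vertices. We get a triangulation of $Q$ of height at most $H^C$ in which $X$ is subdivided as a full subcomplex. By Cramer's rule its functions $\lambda_v$ are $H^C$-Lipschitz. Put
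\[
 \eta=\sum_{v\in X}\lambda_v,\qquad r(x)=\frac1{\eta(x)}\sum_{v\in X}\lambda_v(x)\,v,\qquad \xi(x)=r(x)-x .
\]
The function $\eta$ vanishes on $\partial Q$, and we extend it by zero. The map $r$ retracts $\{\eta>0\}$ onto $X$. The set $\{0<\eta<1\}$ is a disjoint union of open segments, which we call \emph{rays}. On each ray $r$ is constant and $\eta$ increases affinely from $0$ to $1$. The set $S_0=\{\eta=1/2\}$ bounds a regular neighborhood of $X$ \cite[Chapter 3]{RS}.

In each simplex, $D\eta\cdot\xi=1-\eta$ where $\eta>0$. The field $\xi$ is locally $H^C$-Lipschitz where $\eta>1/8$. Mollify $\eta$ at a small enough scale $H^{-C}$. The result is within $1/20$ of $\eta$, its derivative along $\xi$ is at least $1/5$ where $1/4\le\eta\le3/4$, and its derivatives of order up to three are at most $H^C$. Approximate it in $C^2(Q)$ by a Bernstein polynomial and perturb the coefficients. This gives a rational polynomial $p$ of degree at most $H^C$ such that, on $Q$,
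\[
 |p-\eta|<\tfrac1{10},\qquad \|D^2p\|<H^C,\qquad Dp\cdot\xi>\tfrac1{10}\ \text{ where }\tfrac14\le\eta\le\tfrac34 .
\]
These conditions are decidable, so such a $p$ can be found by search.

Let $S=Q\cap\{p=1/2\}$. It is a smooth hypersurface that meets each ray once, transversally. Sliding along the rays is a homeomorphism $S_0\to S$ that is a smooth embedding on each cell. This proves assertion 3.

The manifold $Y=Q\cap\{p\ge1/2\}$ deformation retracts along the rays to $X$, and $Y\setminus X$ deformation retracts to $S$. Since $X$ has codimension at least three, removing it changes neither connectedness nor the fundamental group. So $r|_S$ induces an isomorphism on $\pi_1$, and assertion 2 holds.

For $x,y\in S$, Taylor's formula gives $|Dp(x)(y-x)|\le H^C|y-x|^2$, while $|Dp(x)|\ge H^{-C}$. So $S$ has reach at least $H^{-C}$. Let $x_0$ be the point of $S$ on an edge from $v_0$ to a vertex outside $X$; then $r(x_0)=v_0$. Choose a rational $\rho=H^{-C}$, less than $1/100$ of the reach of $S$, such that $r$ maps the smooth ball $S\cap\overline{B(x_0,\rho)}$ into $O$. Put $\Sigma_X=S\setminus B(x_0,\rho)$.

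It remains to check \eqref{eq:reach} for $x\in\partial\Sigma_X$ and $y\in\Sigma_X$. The tangent cone at $x$ is $\{w\in T_xS: w\cdot(x-x_0)\ge0\}$. From $|y-x_0|\ge|x-x_0|$ we get $(y-x)\cdot(x-x_0)\ge-|y-x|^2/2$. The projection $w$ of $y-x$ to $T_xS$ is within $|y-x|^2/(200\rho)$ of $y-x$, so $w\cdot(x-x_0)\ge-|y-x|^2$. The tangential part of $x-x_0$ has length at least $\rho/2$. Hence $y-x$ is within $3|y-x|^2/\rho$ of the cone, which proves assertion 1.
\end{proof}

\subsection{Filling Area}

\begin{definition}[Area]
Let $\omega$ be a null-homotopic closed edge path in a simplicial $2$-complex. Then $\Area(\omega)$ is the least number of conjugates of oriented triangle boundaries whose product is $\omega$ in the fundamental group of the $1$-skeleton.
\end{definition}

\begin{lemma}\label{lem:area}
Suppose a network of size $U$ encodes $\Sigma_X$. Then $X$ is simply connected. If moreover $\dim X=2$, then every closed edge path $\omega$ of length at most $H$ that avoids $v_0$ satisfies
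\[
 \Area(\omega)\le(2^UH)^C .
\]
\end{lemma}
\begin{proof}
Keep the notation of the preceding proof. Write $\Sigma=\Sigma_X$, and let $\varphi$ be the encoder. By invariance of domain, $\R^m\setminus\varphi(\operatorname{int}\Sigma)$ is closed. It meets $\varphi(\Sigma)$ in $\varphi(\partial\Sigma)$, which $r\circ\varphi^{-1}$ maps into $O$. A compact contractible polyhedron is an absolute retract. So there is a continuous map $\Psi:\R^m\to X$ with
\[
 \Psi\circ\varphi=r\ \text{ on }\Sigma,\qquad \Psi\big(\R^m\setminus\varphi(\Sigma)\big)\subset O .
\]
The map $r|_\Sigma$ is onto on $\pi_1$ and factors through $\R^m$. Hence $\pi_1(X)=1$.

Now let $\dim X=2$. We lift $\omega$ to $S_0$, working in the triangulation of $Q$. For an edge $vv'$ of the subdivided path, choose a triangle $vv'w$ with $w\notin X$, and take the segment from $(v+w)/2$ to $(v'+w)/2$. The fiber of $r|_{S_0}$ over a vertex $v$ is a copy of the subcomplex of the link of $v$ spanned by the vertices outside $X$. This subcomplex is a deformation retract of an $m$-sphere minus a graph, so it is connected. We can therefore join the segments inside these fibers, and obtain a closed polygon $\gamma_0\subset S_0$ with at most $H^C$ edges. Slide it along the rays to a loop $\gamma\subset S$. Then $r\circ\gamma$ traverses $\omega$, with pauses. Since $\omega$ misses $O$, the loop $\gamma$ lies in $\Sigma$.

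In polar coordinates, $G(s,t)=\Psi\big(s\,\varphi(\gamma(t))\big)$, $0\le s\le1$, maps a disk to $X$ with boundary $\omega$. Over $X\setminus O$ this map is semialgebraic. In each triangle $\Delta$ of the original complex $X$, choose a generic interior point $x_\Delta\notin O$. Its fiber under $G$ is finite, and $G$ is a local homeomorphism at each point of the fiber. The complement of the points $x_\Delta$ deformation retracts to the $1$-skeleton. Removing small disks around their preimages therefore shows that
\[
 \Area(\omega)\le\sum_\Delta\#G^{-1}(x_\Delta).
\]

Each point $(s,t)\in G^{-1}(x_\Delta)$ corresponds to exactly one solution $(s,t,u,x,x')$, with $x\in Q$ and $|u|<1$, of
\[
 x'=\gamma_0(t)+u\,\xi(\gamma_0(t)),\qquad p(x)=p(x')=\tfrac12,\qquad r(x)=x_\Delta,\qquad \varphi(x)=s\,\varphi(x').
\]
Fix the edge of $\gamma_0$, a simplex containing $x$, and the sets of active neurons at $x$ and at $x'$. There are at most $4^UH^C$ choices. For each choice, the solutions form a finite set defined by at most $2U+C$ polynomial equations and inequalities, of degree at most $H^C$, in at most $C$ variables. By the Oleinik--Petrovskii--Thom--Milnor bound on the number of components \cite[Chapter 7]{BPR}, this set has at most $((U+2)H)^C$ points. The bound does not depend on the coefficients, and hence not on the weights. Summing gives the claim.
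\end{proof}

\subsection{Dimension Four}

Put $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$.

\begin{theorem}[Tower Lower Bound]\label{thm:four}
Let $m=4$ and $n\ge5$. For every sufficiently small $\tau$ there is a $\tau$-disk that no network of size at most $\tow(\lfloor c\log(1/\tau)\rfloor)$ encodes.
\end{theorem}
\begin{proof}
For all large $i$, Lishak \cite[Theorem 2.3 and Remark 2.4]{Lishak} gives a presentation of the trivial group
\[
 \langle x,y,t\mid y^{-1}xyx^{-2},\ t^{-1}xty^{-1},\ t^{-1}u_i\rangle
\]
with three properties. The last relator has length at most $100\cdot2^i$. The word $u_i$ is a consequence of the first two relators. Any expression of $x$ as a product of conjugates of relators and their inverses has more than $\tow(i-1)$ factors.

Triangulate the presentation complex with $O(2^i)$ simplices, and place its vertices at the points $(j,j^2,\dots,j^5)$, $j=1,2,\dots$. This gives an embedded complex $X\subset\R^5$ of height at most $2^{Ci}$. Let $\omega$ be the loop $x$, and choose $v_0$ off this loop. If we delete one open triangle from each of the three $2$-cells, the rest retracts to the wedge of the generators. The retraction sends each triangle boundary to the identity, or to a conjugate of a relator or its inverse. Thus $\Area(\omega)>\tow(i-1)$. By Lemma~\ref{lem:area}, for large $i$ every encoder of $\Sigma_X$ has size greater than $\tow(i-3)$.

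We check that $\Sigma_X$ is a smooth disk. By the second property, Andrews--Curtis moves (inverting, conjugating and multiplying relators) turn the last relator into $t$. They then turn the other two into $x$ and $y$. For a presentation trivialized by such moves, the regular neighborhood of its complex in $\R^5$ is a PL ball \cite{AC}. So $S$ is smoothly triangulated by the standard PL $4$-sphere. A PL $4$-manifold has a unique smoothing up to diffeomorphism \cite{HM}, so $S$ is diffeomorphic to $S^4$. By the Palais--Cerf disk theorem \cite[\S9]{Milnor}, $\Sigma_X$ is diffeomorphic to the $4$-ball.

After scaling into the unit ball, $\Sigma_X$ has reach at least $2^{-Ci}$. Take the largest $i$ with $2^{-Ci}\ge\tau$.
\end{proof}

\subsection{Dimension Five and Higher}

\begin{theorem}[No Computable Bound]\label{thm:five}
Let $5\le m<n$, and let $F:\mathbb N\to\mathbb N$ be computable. For every sufficiently large integer $j$ there is a $(1/j)$-disk that no network of size at most $F(j)$ encodes.
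\end{theorem}
\begin{proof}
We use the group-theoretic part of Novikov's theorem \cite{VKF,Nab,FHK}. From a Turing machine $e$ and an input $i$, one can compute a finite presentation of a group $G$ with $H_1(G)=H_2(G)=0$, such that $G$ is trivial if and only if $e$ halts on $i$.

The second homology of the presentation complex is free. By Hopf's theorem it consists of spherical classes. Attaching $3$-cells along a basis gives an acyclic complex of dimension at most three with fundamental group $G$, which we may take to be simplicial. Such a complex $X$ has a PL embedding in $\R^6$. Indeed, its van Kampen obstruction lies in a quotient of $H^6(X\times X;\Z)=0$, and a $3$-complex with vanishing obstruction embeds in $\R^6$ \cite{FKT}. After subdivision and perturbation, the embedding is linear with rational vertices. We can find such a complex by enumerating rational complexes and sequences of Tietze transformations, and testing for acyclicity.

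Apply Lemma~\ref{lem:thicken} in $\R^{m+1}\supset\R^6$, and scale into the unit ball. We obtain a semialgebraic manifold $\Sigma_{e,i}$ of reach at least $1/k(e,i)$, where both $\Sigma_{e,i}$ and the integer $k(e,i)$ are computable. We may take $k(e,i)$ strictly increasing in $i$.

If $e$ does not halt on $i$, then no network encodes $\Sigma_{e,i}$, by Lemma~\ref{lem:area}. If it halts, then $S$ is simply connected and bounds a compact contractible smooth manifold of dimension at least six. That manifold is a smooth ball by the $h$-cobordism theorem \cite[\S9]{Milnor}. So $\Sigma_{e,i}$ is a smooth disk, again by the disk theorem.

We may assume that $F$ is nondecreasing. Whether some network of size at most $U$ encodes $\Sigma_{e,i}$ is a first-order statement over the reals, so it is decidable. By Kleene's recursion theorem there is a machine $e$ such that, for all $i$,
\[
 e\text{ halts on }i\iff\text{no network of size at most }F(k(e,i+1))\text{ encodes }\Sigma_{e,i}.
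\]
If $e$ did not halt on some $i$, the right side would hold, which is a contradiction. So both sides hold for every $i$, and every $\Sigma_{e,i}$ is a disk. For $k(e,i)\le j\le k(e,i+1)$, the disk $\Sigma_{e,i}$ has the required properties.
\end{proof}

\section{Conclusion}

This work measures how large a ReLU DNN must be to encode all disks of a given reach. For curves and surfaces, the trade-off between reach, neurons and parameters is determined up to constant factors. From dimension four on, bounded geometry and trivial topology do not guarantee an encoder of reasonable size.

Several questions remain. We prove no upper bound in terms of $\tau$ for $m\ge3$, and we do not know whether polynomial size suffices for $m=3$. For $m=4$, a recent preprint \cite{TwoRel} shows that triviality of balanced presentations is undecidable. It leaves open whether its presentations of the trivial group can be trivialized by Andrews--Curtis moves, which is how Theorem~\ref{thm:four} obtains smooth disks, and we have not used it. Finally, the encoders of Theorem~\ref{thm:upper} use weights of high precision. It would be useful to know the cost of encoding with bounded precision or bounded distortion.

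\end{document}
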